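# Uncertainty Sampling on Adversarial Pools: A Smoothed Analysis of the Simple Margin Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learners with provable exponential label savings plan their queries carefully. The rule common in practice is greedy: fit a support vector machine (SVM) and query the point nearest to its boundary. We analyze this rule on a pool of adversarial points perturbed by Gaussian noise of scale $\sigma$ and labeled by an arbitrary homogeneous halfspace. We assume that every hyperplane through the origin passes near enough pool points, and show that some such condition is necessary. In every fixed dimension, the rule reaches accuracy $\varepsilon$ with a number of labels polynomial in $1/\sigma$ and $\log(1/\varepsilon)$. In high dimension the bound is also polynomial in the dimension, provided the adversarial points span at most a fixed fraction of the space. Appending pure noise features puts any pool in this case.

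## 1 Introduction

In pool-based active learning, a learner receives $n$ unlabeled points and pays for each label it requests. A popular strategy is uncertainty sampling [13]. Its standard form for linear classifiers is the *Simple Margin* rule [3, 16, 21], an early version of which was studied numerically in [11]. In round $t$, the rule computes the maximum margin direction $u_t$ of the labeled data and queries
$$x_t=\operatorname*{argmin}_{x\text{ unlabeled}}|\langle u_t,x\rangle| .$$
It has no tuning parameters and makes no attempt to diversify its queries. Tong and Koller [21] proposed it as a cheap way to halve the version space, which would make the error decay exponentially. This cannot hold on every pool, since some pools force any learner to request all labels [5].

On the practical side, the rule often saves many labels [16, 21]. On the theoretical side, Gonen et al. [8] note that it has no proof of following the halving policy, and Raj and Bach [15] describe the convergence of uncertainty sampling as poorly understood. We study it in the smoothed framework of Spielman and Teng [19], which has also been used to explain greedy bandit algorithms [10, 18].

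Let $d\ge3$ and $\sigma,\varepsilon,\delta\in(0,1]$. An adversary picks a unit vector $w\in\mathbb R^d$ and means $\mu_1,\dots,\mu_n$ in the unit ball. The pool consists of the points $\mu_i+\sigma g_i$, with independent $g_i\sim N(0,I_d)$. The label of a point $x$ is $\operatorname{sign}\langle w,x\rangle$. Define
$$r=d-\dim\operatorname{span}\{\mu_i\},\qquad n_{\min}=\min_{\|u\|=1}\sum_{i=1}^n e^{-\langle u,\mu_i\rangle^2/2\sigma^2},\qquad \Gamma=\frac{d\log(2/\varepsilon)}{\sigma\delta}.$$
Thus $r$ counts the directions that carry only noise, and $n_{\min}$ is the effective number of points near the emptiest hyperplane. Our main results concern the label budget
$$N=\Gamma^{O(d^3)}\ \text{ for all means},\qquad N=\Gamma^{O((d/r)^3)}\ \text{ when } r\ge C\log\Gamma .$$
If $n_{\min}\ge N/\varepsilon$, then with probability at least $1-\delta$, every direction consistent with the first $N$ labels is within angle $\varepsilon$ of $w$. These results relate to earlier work as follows.

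1. Raj and Bach [15] prove an $O(1/t)$ rate for a randomized stochastic gradient variant of uncertainty sampling. The analyses in [14, 20] use a two-stage variant, which avoids the dependence between the classifier and the pool. We treat the fully sequential rule on one fixed pool, and our dependence on $1/\varepsilon$ is polylogarithmic. We know of no published bound of this kind for the rule.

2. Exponential savings are known for algorithms designed to achieve them. These use shrinking bands or thresholds under uniform or log-concave distributions [1, 2, 7], estimate version space volumes [8], or simulate membership queries with a large pool [17]. Here the algorithm is the existing heuristic, and the pool need not be close to log-concave.

3. After about $d$ noise features are appended, the bound is $\mathrm{poly}(d,1/\sigma,1/\delta,\log(1/\varepsilon))$ for every choice of means (Corollary 2). Without a lower bound on $n_{\min}$, the rule can need $n/2$ labels (Proposition 1). Our exponents are large, and we have not tried to optimize them.

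Section 2 outlines the argument. Sections 3 and 4 treat fixed and high dimension, and Section 5 concludes. The proofs are in the appendix.

**Notation.** We write $\log$ for $\log_2$, and $c,C$ for positive absolute constants that may change between lines. For unit vectors, $\theta(u,v)=\sin\angle(u,v)$. This is a metric on lines through the origin, and $\min_\pm\|u\pm v\|\le\sqrt2\,\theta(u,v)$.

## 2 Overview of Main Technical Results

**Fresh queries.** A greedy choice inspects a single direction, so the chosen perturbation stays Gaussian in the orthogonal directions. This observation is used for bandits by Kannan et al. [10] and by Sivakumar et al. [18]. We show that it survives the reuse of a fixed pool.

**Margin and diameter.** If the version space has diameter at most $A$ times the margin, the margin halves within $A^2\,\mathrm{poly}(\Gamma)$ rounds. The danger is that the version space becomes a needle with the SVM solution at one end. Cuts nearly parallel to the needle would then keep lowering the margin without locating $w$.

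**A logarithmic gain.** Each iterate keeps a full margin from all earlier cuts, which bounds a sum of inverse distances to the earlier iterates. Along a needle, this sum grows like a harmonic series. As a result, when the ratio of length to margin is $a$, the iterates cross the needle after only $O(d\log\Gamma/\log a)$ cuts that pass within one margin of $w$.

**Label complexity.** Halving the margin takes $\Omega(1)$ such cuts on average. With $r$ noise directions it takes $\Omega(r)$, by a restricted eigenvalue bound. Comparing these counts with the previous one shows that $a$ stays bounded by a power of $\Gamma$.

## 3 Fixed Dimension Label Complexity Analysis

> **Algorithm 1 (Simple Margin).** Draw $u_1$ uniformly from the unit sphere. For $t=1,2,\dots$:
> 1. Query the unlabeled point $x_t$ minimizing $|\langle u_t,x\rangle|$. Receive its label $y_t$ and set $a_t=y_tx_t$.
> 2. Let $\gamma_{t+1}=\max_{\|u\|=1}\min_{s\le t}\langle a_s,u\rangle$, and let $u_{t+1}$ be the maximizer.

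The algorithm is scale invariant. In the analysis we multiply the data by $1/\sigma$, so the noise has unit variance.

Both theorems use the same parameters. Let $K$ be a large absolute constant divisible by $200$, and let $P_0$ be a large constant chosen after $K$. Let $P$ be the least power of two above $\max\{P_0,\Gamma^4\}$. We take $\bar r=1$ for Theorem 1 and $\bar r=r\ge K\log P$ for Theorem 2. Put
$$\kappa=\lceil d/\bar r\rceil,\qquad U=P^{K\kappa^2},\qquad M=\tfrac1{100}\log U,\qquad A=U^{1000\kappa},\qquad T=A^3 .$$
Let $h_*$ be the power of two in $(\varepsilon/2T,\varepsilon/T]$, and let $\bar b=h_*/T^3$. Then $\|\mu_i\|\le P$, $d\le P^{1/4}$ and $\log(1/\bar b)\le P/2$. In the lemmas and their proofs, $c$ and $C$ do not depend on $K$.

Set $\gamma_1=P^2$. A round $t\le T$ is *live* if $\gamma_t\ge h_*$. A *scale* is a power of two in $[h_*,P^2]$; there are at most $P$ scales.

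### 3.1 Fresh Queries

Let $p(x)=\sum_i e^{-\|x-\mu_i\|^2/2}$. A *fresh-query process* runs Algorithm 1 with the following source of queries. The past $\mathcal F_t$ determines $u_t$ and an offset $b_t$ with $0<|b_t|\le\bar b$. Given $\mathcal F_t$, the point $x_t$ has density proportional to $p$ on the hyperplane $\langle u_t,x\rangle=b_t$. Equivalently,
$$x_t=b_tu_t+\pi_t(\nu_t+g_t). \tag{1}$$
Here $\pi_t$ projects onto $u_t^\perp$, the vector $\nu_t$ is one of the means chosen at random, and $g_t\sim N(0,I_d)$ is independent of $\mathcal F_t$ and $\nu_t$.

**Lemma 1 (Pool Coupling).** *If $n_{\min}\ge T^6/\varepsilon$, then Algorithm 1 can be coupled with a fresh-query process so that, with probability $1-O(P^{-10})$, they agree in all live rounds.*

The remaining lemmas concern the live rounds of a fresh-query process. Their conclusions hold simultaneously with probability at least $1-P^{-6}$.

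### 3.2 Geometry of the Iterates

For a unit vector $z$, write $z=\langle z,w\rangle w+\rho(z)\omega(z)$, where $\rho(z)=\theta(z,w)$ and $\omega(z)\perp w$ is a unit vector. Let
$$\rho_s=\rho(u_s),\quad \omega_s=\omega(u_s),\quad e_s=\pi_sw/\rho_s,\quad m_s=|\langle x_s,w\rangle|,\quad \alpha_s(z)=\angle(\pi_sz,e_s).$$

The *weight* $q_s\le1$ of round $s$ is the conditional density of $\langle x_s,e_s\rangle$ at zero. If $\rho_s<h_*$, we set $q_s=0$ instead. We write $q(S)=\sum_{s\in S}q_s$. The weight measures how likely the cut is to pass near $w$. It can be exponentially small in $1/\sigma^2$, so we mostly count rounds by weight.

**Lemma 2 (Alignment).** *If a unit vector $z$ satisfies $\langle a_s,z\rangle\ge h_*/2$ for all $s<t$, then $\sum_{s<t}q_s\alpha_s(z)\le P^4$.*

**Lemma 3 (Counting Bounds).** *Let $\tau$ be a scale.*

*(a) Let $S$ be a set of rounds with $\gamma_s\ge\tau$ and $\rho_s\in(D/2,D]$. If their iterates have $\theta$-diameter at most $\ell$, where $\ell\ge\tau$, then $q(S)\le P^8\ell/\tau$.*

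*(b) For every $a\ge1$, at most $P^{17}a^2$ rounds have $\gamma_s\ge\tau$ and $\rho_s\le a\tau$.*

**Lemma 4 (Slack of the Target).** *Every live round has $m_s\ge\gamma_s/P^{72}$.*

For a scale $\tau$ and a power of two $D$, the *block* $S(\tau,D)$ consists of the rounds with $\gamma_s\in[\tau,2\tau)$ and $\rho_s\in(D/2,D]$. The next lemma is the central estimate.

**Lemma 5 (Logarithmic Gain).** *If $a=D/\tau\ge P^{100}$, then*
$$q(S(\tau,D))\le C\,a\,\frac{d\log P}{\log a}.$$

Call a live round $t$ *violating* if some unit vector $z$, its *witness*, satisfies
$$\langle a_s,z\rangle\ge\gamma_t/2\ \text{ for all }s<t,\qquad \rho(z)>A\gamma_t .$$
A round that is not violating has $\rho_t\le A\gamma_t$. At a first violation, the cuts that pass near both $w$ and $z$ must come from rounds that rarely produce such cuts.

**Lemma 6 (Structure of a Violation).** *For each scale $h$ there are a predictable set of rounds $G$ and a unit vector $\omega_0\perp w$, determined before the first round of $G$, such that every $s\in G$ has*
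$$h\le\gamma_s<2^Mh,\qquad \rho_s>U^{1/4}h,\qquad \theta(\omega_s,\omega_0)\le P^{-3}. \tag{2}$$
*Moreover, if the first violating round $t^*$ has $\gamma_{t^*}\in[h,2h)$ and witness $z$, then:*

*(i) every $s<t^*$ with $m_s+\langle a_s,z\rangle\le P^32^{M/2}h$ belongs to $G$;*

*(ii) $\sum_{s\in G}q_s\gamma_s/\rho_s\le C\bar rM/K$.*

**Lemma 7 (No Violation in Fixed Dimension).** *With $\bar r=1$, no live round is violating.*

**Theorem 1 (Fixed Dimension Label Bound).** *Let $N=\lceil\Gamma^{Cd^3}\rceil$ and suppose $n_{\min}\ge N/\varepsilon$. With probability at least $1-\delta$, every unit vector consistent with the first $N$ labels of Algorithm 1 is within angle $\varepsilon$ of $w$. This includes $u_t$ for all $t>N$.*

### 3.3 Examples

**Corollary 1.** *Fix $d$. Algorithm 1 reaches angle $\varepsilon$ with probability $1-\delta$ using $N=\mathrm{poly}(1/\sigma,1/\delta,\log(1/\varepsilon))$ labels in each of the following cases.*

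1. *The pool is an i.i.d. sample of size $n\ge e^{1/2\sigma^2}N/\varepsilon$ from $\mathcal D*N(0,\sigma^2I)$, for any distribution $\mathcal D$ on the unit ball.*
2. *At least $CN/(\sigma\varepsilon)$ of the means are equally spaced on a great circle of the unit sphere, and the rest are arbitrary.*

Without a condition on $n_{\min}$, the familiar sampling bias of uncertainty sampling [6] persists under smoothing.

**Proposition 1.** *Let $d=3$, let $n$ be even, and let $\sigma\le c/\sqrt{\log n}$. There is an instance on which, with probability at least $c$, each of $u_2,\dots,u_{n/2}$ misclassifies half the pool.*

## 4 High Dimension Label Complexity Analysis

Lemma 5 carries a factor $d$, while Lemma 7 sets only one cut per scale against it. Noise directions close this gap. The SVM can use them to move away from $cr$ cuts at once, so fewer cuts than that cannot lower its margin. In dual terms, the noise components of the support vectors satisfy a restricted eigenvalue condition. As in [18], we control such a condition for adaptively selected data through a Gaussian width.

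**Lemma 8 (No Violation in High Dimension).** *With $\bar r=r\ge K\log P$, no live round is violating.*

**Theorem 2 (High Dimension Label Bound).** *If $r\ge C\log\Gamma$, then Theorem 1 holds with $N=\lceil\Gamma^{C(d/r)^3}\rceil$.*

### 4.1 Examples

**Corollary 2.** *Let $N=\lceil\Gamma^C\rceil$ and suppose $n_{\min}\ge N/\varepsilon$. With probability $1-\delta$, angle $\varepsilon$ is reached within $N$ labels in each of the following cases.*

1. *The means span at most $0.99d$ dimensions and $d\ge C\log\Gamma$. This covers mixtures of up to $0.99d$ spherical Gaussians with a common variance and arbitrary weights.*
2. *The means are arbitrary. The learner appends $d+\lceil C\log\Gamma\rceil$ independent $N(0,\sigma^2)$ features to each point, runs Algorithm 1, and reports the first $d$ coordinates of $u_t$.*

## 5 Conclusions

On sufficiently populated pools, a small perturbation gives the Simple Margin rule label complexity polylogarithmic in $1/\varepsilon$. The bound is fully polynomial when a constant fraction of the directions carry only noise, which the learner can always arrange. We have not determined whether the exponent must grow with $d$ when the means have full rank and no features are added. Label noise and intercepts are also outside our analysis.

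## Appendix A. Background and Preliminaries

We write "w.h.p." for failure probability $O(P^{-10})$. We use $O(P^3)$ such statements in total. W.h.p. $\|g_t\|\le P$ for all $t\le T$, and hence $\|x_t\|\le P^2$. We work on this event.

A set of rounds is predictable if membership of $s$ is determined by $\mathcal F_s$. Sometimes a sum of predictable terms is bounded only on a good event. We then apply probability bounds to the sum stopped just before it would exceed that bound.

### A.1 Adaptive Sequences

Let $E_s\in\mathcal F_{s+1}$ be events with conditional probabilities $p_s=\Pr(E_s\mid\mathcal F_s)$.

**(A1)** Let $\Lambda$ be the sum of $p_s$ over the rounds before the first occurrence. Then $\Pr(\Lambda\ge x)\le e^{-x}$, because $\prod_s\mathbf 1_{E_s^c}e^{p_s}$ is a supermartingale.

**(A2)** With probability at least $1-e^{-x}$, we have $\sum_s\mathbf 1_{E_s}\le2\sum_sp_s+x$. This holds because $\prod_se^{\mathbf 1_{E_s}-2p_s}$ is a supermartingale.

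**(A3)** Suppose vectors are placed one at a time in distinct slots of a finite array, and each is standard Gaussian given the past and its slot. Fill the unused slots with independent standard Gaussians. Then the array is i.i.d. standard Gaussian. Indeed, for fixed vectors $\xi_j$, the product of $\exp(\mathrm i\langle\xi_j,g_j\rangle+\|\xi_j\|^2/2)$ over the filled slots $j$ is a bounded martingale. This is the reward-stack argument of [12].

### A.2 Gaussian Width

The Gaussian width of a closed set $\mathcal U$ of unit vectors is $\mathrm w(\mathcal U)=\mathbb E\sup_{v\in\mathcal U}\langle g,v\rangle$. Gordon's theorem [9] states that a standard Gaussian matrix $\mathbf G$ with $k$ rows satisfies
$$\Pr\Big(\min_{v\in\mathcal U}\|\mathbf Gv\|\le\sqrt{k-1}-\mathrm w(\mathcal U)-x\Big)\le e^{-x^2/2}.$$

### A.3 Maximum Margin Directions

For $t\ge2$, SVM duality gives a probability vector $\lambda$ with
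$$\gamma_tu_t=\sum_{s<t}\lambda_sa_s . \tag{3}$$
It is supported on rounds with $\langle a_s,u_t\rangle=\gamma_t$. In particular $\langle u_t,w\rangle>0$. The sign of $u_1$ does not affect the query, so we also assume $\langle u_1,w\rangle\ge0$.

For live rounds $s<t$, we have $\gamma_t\le|\langle x_s,u_t\rangle|\le\bar b+P^2\theta(u_s,u_t)$. Hence
$$\theta(u_s,u_t)\ge\gamma_t/(2P^2). \tag{4}$$

The vector $v_t=u_t/\gamma_t$ has least norm subject to $\langle a_s,v\rangle\ge1$ for all $s<t$. For live $t\ge2$ we have $\langle a_t,v_t\rangle\le1/2$. Therefore
$$\|v_{t+1}\|^2-\|v_t\|^2\ge\|v_{t+1}-v_t\|^2\ge1/(4P^4).$$
This gives the standard perceptron-type bound, for every scale $\tau$:
$$\#\{s:\gamma_s\ge\tau\}\le6P^4/\tau^2. \tag{5}$$

Let $\Pi_s=\operatorname{span}(u_s,w)$. Computing the distance to this plane in two ways gives
$$\operatorname{dist}(z,\Pi_s)=\rho(z)\,\theta(\omega_s,\omega(z))=\theta(u_s,z)\sin\alpha_s(z)\le(\rho_s+\rho(z))\,\alpha_s(z). \tag{6}$$

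Fix a Euclidean $\bar b$-net $\mathcal N$ of the unit sphere with $\ln|\mathcal N|\le P^{5/4}$.

### A.4 Reference Directions

Let $S$ be a predictable set of rounds with predictable weights $q_s\le1$. Let $S_0$ be its shortest initial segment of weight at least $Q$. The *reference direction* $\omega_0$ minimizes $\sum_{S_0}q_s\theta(\omega_s,\omega_0)$ over unit vectors orthogonal to $w$. It is known at the end of $S_0$.

Suppose some $\omega\perp w$, possibly depending on the future, has $\sum_Sq_s\theta(\omega_s,\omega)\le\Xi$. The triangle and Markov inequalities give
$$\theta(\omega_0,\omega)\le2\Xi/Q,\qquad q\{s\in S:\theta(\omega_s,\omega_0)>\eta\}\le2\Xi/\eta\quad\text{for }\eta\ge4\Xi/Q. \tag{7}$$

## Appendix B. Results on Perturbed Queries

The following facts are conditional on $\mathcal F_s$.

**(B1)** For a unit vector $v$, equation (1) shows that $\langle x_s,v\rangle$ has density at most $1/(2\theta(u_s,v))$. So $m_s$ has density at most $1/\rho_s$.

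**(B2)** Suppose $\rho_s\ge h_*$, and let $v\perp u_s$ be a unit vector within $P^{-2}$ of $\pm e_s$. Then the density of $\langle x_s,v\rangle$ on $[-1/P,1/P]$ lies between $q_s/21$ and $21q_s$. Consequently $m_s$ has density at most $42q_s/\rho_s$ on $[0,\rho_s/2P]$.

*Proof.* The density at $\xi$ is $\mathbb E\,\varphi(\xi-\langle\nu_s,v\rangle)$, where $\varphi$ is the standard normal density. The argument is within $2/P$ of $\mp\langle\nu_s,e_s\rangle$, which has size at most $P$. So $\ln\varphi$ changes by at most $3$. ∎

**(B3)** Let $v\perp u_s$ be a unit vector at angle $\alpha$ from $e_s$. Then $\langle x_s,v\rangle$ and $\langle x_s,e_s\rangle$ have opposite signs with probability at least $cq_s\alpha/P$.

*Proof.* Write $\langle x_s,v\rangle=Z\cos\alpha+Y\sin\alpha$, where $Z=\langle x_s,e_s\rangle$. Given $\nu_s$, the variables $Y$ and $Z$ are independent Gaussians of unit variance. It suffices that $|Y|\ge1/2$, $YZ<0$ and $|Z|\le\alpha/10P$. The first event has probability at least $1/2$. Now apply the density comparison in (B2) for each value of $\nu_s$. ∎

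**Proof of Lemma 1.** Condition on the queried points and their indices before a live round $t$. Assume that all earlier offsets $b_s=\langle u_s,x_s\rangle$ have size at most $\bar b$. The unlabeled points are then independent Gaussians conditioned to avoid
$$S=\bigcup_{s<t}\{x:|\langle u_s,x\rangle|\le|b_s|\}.$$

Fix $|b|\le\bar b$ and consider the hyperplane $\langle u_t,x\rangle=b$. By (4) and (B1), each Gaussian component restricted to it gives $S$ probability at most $2TP^2\bar b/h_*=2P^2/T^2$. The component weights $e^{-(b-\langle u_t,\mu_i\rangle)^2/2}$ sum to at least $n_{\min}/2$, and the labeled points contribute at most $T$ to this sum. Therefore
$$\Pr(|b_t|>\bar b)\le e^{-cn_{\min}\bar b}\le e^{-cT^2}.$$

Given $b_t=b$, the query has density proportional to
$$\mathbf 1[x\notin S]\sum_{i\text{ unlabeled}}\frac{e^{-\|x-\mu_i\|^2/2}}{\Pr\big(\mu_i+g\notin S,\ |\langle u_t,\mu_i+g\rangle|>|b|\big)} .$$
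Each denominator lies in $[1-T\bar b,1]$. So this law is within total variation $CP^2/T^2$ of (1).

Use the true offset $b_t$ and a maximal coupling in each such round. After any failure, continue the fresh-query process with offsets $\bar b$. A union bound over $T$ rounds finishes the proof. ∎

## Appendix C. Proofs for the Geometry of the Iterates

### Proof of Lemma 2

By (B1), w.h.p. every round with $\rho_s\ge h_*$ has $m_s>\bar b$. For such rounds $y_s=\operatorname{sign}\langle x_s,e_s\rangle$.

Let $z'\in\mathcal N$ be nearest to $z$. Then $y_s\langle x_s,\pi_sz'\rangle>0$ for all $s<t$, so the event in (B3) has not occurred for $z'$ in any round with $q_s>0$. By (A1) and a union bound over $\mathcal N$, w.h.p. this implies $\sum_{s<t}cq_s\alpha_s(z')/P\le P^2$.

Finally, $\|\pi_sz\|\ge h_*/(3P^2)$, so $|\alpha_s(z)-\alpha_s(z')|\le1/T$. ∎

### Proof of Lemma 3

(a) Let $t$ be the last round of $S$. By Lemma 2, the earlier rounds with $\alpha_s(u_t)>\tau/(P^3\ell)$ have weight at most $P^7\ell/\tau$. For the others, (6) gives
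$$\operatorname{dist}(u_s,\Pi_t)=(\rho_s/\rho_t)\operatorname{dist}(u_t,\Pi_s)\le2\tau/P^3 .$$
By (4), their nearest directions in $\Pi_t$ are $\tau/(3P^2)$-separated. These directions lie within $2\ell$ of $u_t$ on one great circle, so there are at most $CP^2\ell/\tau$ of them.

(b) Put $D=a\tau$. If $D>P^{-6}$, use (5). Otherwise, let $k$ be the number of rounds in question. Draw an independent point $x\in w^\perp$ with density proportional to $p$. For each of these rounds, set
$$\xi_s=\frac{\langle x,u_s\rangle-b_s}{\langle w,u_s\rangle},\qquad x^{(s)}=x-\xi_sw .$$
The map $x\mapsto x^{(s)}$ is an affine bijection onto the query hyperplane of round $s$, with Jacobian at least one.

With probability at least $1/2$ we have $\|x\|\le P^2$, and then $|\xi_s|\le2P^2D\le2P^{-4}$. Since $\|\nabla\ln p(x)\|\le\|x\|+P$, this gives $p(x^{(s)})\ge p(x)/2$. The integrals of $p$ over the two hyperplanes are also within a factor $2$ of each other. Thus, for every set $E$,
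$$\Pr(x_s\in E\mid\mathcal F_s)\ge\tfrac14\Pr\nolimits_x\big(x^{(s)}\in E,\ \|x\|\le P^2\big).$$

Let $z_t\in\mathcal N$ be nearest to $u_t$. The event $|\langle x_s,z_t\rangle|\le\tau/2$ does not occur for $s<t$. By (A1) and a union bound over $\mathcal N$, w.h.p. its conditional probabilities, computed with the net point held fixed, sum to at most $P^2$.

On the other hand, $\langle x^{(s)},u_t\rangle=\langle w,u_t\rangle(\xi_t-\xi_s)+b_t$. So the event holds for $x^{(s)}$ whenever $|\xi_t-\xi_s|\le\tau/4$. The values $\xi_s$ fall into at most $17P^2a$ intervals of length $\tau/4$. Counting pairs in a common interval by Cauchy–Schwarz gives
$$\frac1{16}\Big(\frac{k^2}{17P^2a}-k\Big)\le kP^2 .$$
Hence $k\le P^5a$. ∎

### Proof of Lemma 4

Fix a scale $\tau$. Let $S$ be the set of rounds with $\gamma_s\ge\tau$ and $\rho_s\ge\tau/P^3$. Let $f_s$ be the supremum of the conditional density of $m_s$ on $[0,4\tau]$.

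For rounds with $\rho_s\ge8P\tau$, use (B2) and apply Lemma 3(a) to each dyadic range of $\rho_s$. For the remaining rounds, use (B1) and Lemma 3(b). Together these give $\sum_Sf_s\le P^{23}/\tau$.

Consider pairs $s<s'$ in $S$ with $m_s,m_{s'}\le4\tau$ and $|m_s-m_{s'}|\le\tau P^{-57}$. Their expected number is at most $4P^{23}\cdot2P^{23-57}$, so w.h.p. there is none. Also, by (5) and (B1), w.h.p. every round with $\gamma_s\ge\tau$ has
$$\operatorname{dist}(x_s,\mathbb Rw)>2\tau^2P^{-60}. \tag{8}$$

Suppose a round $t\ge2$ has $\gamma_t\in[\tau,2\tau)$ and $\rho_t\le\tau P^{-60}$. By (4), all earlier rounds lie in $S$. Each support vector in (3) has $|m_s-\gamma_t|\le\sqrt2P^2\rho_t$, so there can be only one. But then $a_s=\gamma_tu_t$, which contradicts (8). For $t=1$, the random initialization gives $\rho_1>P^{-58}$ w.h.p.

So every round with $\gamma_t\in[\tau,2\tau)$ has $\rho_t>\tau P^{-60}$. By (4), at most one of these rounds lies outside $S$. Their values $f_t$ therefore sum to at most $2P^{60}/\tau$, and w.h.p. they all have $m_t\ge\tau P^{-71}$. ∎

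### Proof of Lemma 5

**1. Localization.** Let $S=S(\tau,D)$ and $Q=a/P$. Since $\log a\le P$, a weight of $O(Q)$ is within the claimed bound. We may therefore assume $q(S)\ge3Q$.

Apply Lemma 2 and (6) to the last iterate $u_t$ of $S$. This gives $\sum_Sq_s\theta(\omega_s,\omega_t)\le3P^4$. Form $S_0$ and $\omega_0$ as in A.4, let $\eta=12P^4/Q$, and put
$$S'=\{s\in S\setminus S_0:\theta(\omega_s,\omega_0)\le\eta\}.$$
By (7), $q(S\setminus S')\le2Q$, so $q(S')\ge Q$. The iterates of $S'$ lie within $R=P^6\tau\ge D\eta$ of the plane $\operatorname{span}(w,\omega_0)$. Define
$$\mathcal E=\sum_{\substack{s<t\text{ in }S'\\ \theta(u_s,u_t)\ge P^4R}}\frac{q_sq_t\,\tau}{\theta(u_s,u_t)} .$$

**2. Upper bound on $\mathcal E$.** Consider the tube of unit vectors that have $\rho(z)\le D$ and lie within $R$ of that plane. Let $\mathcal M$ be a maximal subset of the tube that is $\tau/P^3$-separated in $\theta$. It is known at the end of $S_0$. The tube is covered by $Ca$ balls of radius $2R$, so $|\mathcal M|\le aP^{Cd}$.

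For $z\in\mathcal M$, let $\Lambda(z)$ be the sum in (A1) for the events $|\langle x_s,\pi_sz\rangle|\le\tau/2$, $s\in S'$. Since $\mathbb Ee^{\Lambda(z)/2}\le2$, w.h.p.
$$\sum_{z\in\mathcal M}e^{\Lambda(z)/2}\le aP^{Cd}.$$

For $t\in S'$, let $z_t\in\mathcal M$ be nearest to $u_t$. These points are distinct by (4). The margin of $u_t$ ensures that no event for $z_t$ occurs before round $t$.

For a pair counted in $\mathcal E$, equation (6) gives $\operatorname{dist}(z_t,\Pi_s)\le3R$. So the direction of $\pi_sz_t$ is within $P^{-2}$ of $\pm e_s$. By (B2), the event for $z_t$ in round $s$ has probability at least $cq_s\tau/\theta(u_s,u_t)$. Jensen's inequality, together with $q_t\le1$ and $q(S')\ge a/P$, now gives
$$c\,\mathcal E\le\sum_{t\in S'}q_t\Lambda(z_t)\le2q(S')\ln\frac{aP^{Cd}}{q(S')}\le Cq(S')\,d\log P .$$

**3. Lower bound on $\mathcal E$.** Let $\ell\in[P^{30}\tau,D]$ be a power of two. The iterates of $S'$ split into $CD/\ell$ parts of diameter at most $\ell$. By Cauchy–Schwarz, the ordered pairs at distance at most $\ell$ have total product weight at least
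$$cq(S')^2\ell/D\ge cP^{29}q(S').$$
By Lemma 3(a), the pairs at distance below $P^4R$ have product weight at most $2P^{18}q(S')$. Removing them loses at most half.

Multiply by $\tau/\ell$ and sum over $\ell$. There are at least $\frac12\log a$ values of $\ell$, and $\sum_{\ell\ge\theta}\tau/\ell\le2\tau/\theta$. We obtain
$$\mathcal E\ge c\,q(S')^2\,\frac{\log a}{a}.$$
Comparing this with step 2 proves the lemma. ∎

### Proof of Lemma 6

All sets below are restricted to live rounds $s<t^*$ with $\gamma_s\ge h$. This restriction is predictable. Suppose $\gamma_{t^*}\in[h,2h)$ with witness $z$. Then $Ah<\rho(z)\le1$.

For $2h\le\tau\le1$, apply (3) at the first round with margin below $\tau$. This gives a probability vector $\lambda$ on $\{s:\gamma_s\ge\tau\}$ with
$$\Big\|\sum_s\lambda_sa_s\Big\|\le\tau,\qquad \sum_s\lambda_sm_s\le\tau,\qquad \sum_s\lambda_s\langle a_s,z\rangle\le\tau. \tag{9}$$
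The terms of the last two sums are nonnegative.

Put $\tilde q_s=q_s\min\{1,Ah/\rho_s\}$. Lemma 2 and (6) give the first relation below, and the second is the definition:
$$\sum_s\tilde q_s\,\theta(\omega_s,\omega(z))\le2P^4,\qquad \frac{q_s}{\rho_s}=\frac{\tilde q_s}{\min\{\rho_s,Ah\}}. \tag{10}$$

**1. The rounds with $\gamma_s\ge Uh$ have $\tilde q$-weight at least $U$.** Suppose not. For $1\le k\le250\kappa$, let $\tau_k=U^kh\le A^{1/4}h$, and define
$$I_k=\{s:\gamma_s\ge\tau_k,\ m_s+\langle a_s,z\rangle\le U^{1/2}\tau_k\},\qquad L_k=\{s:\gamma_s\ge\tau_k,\ \rho_s\le U^2\tau_k\}.$$
These sets have three properties.

- The $I_k$ are disjoint, since Lemma 4 gives $m_s\ge\tau_k/P^{72}>U^{1/2}\tau_{k-1}$ on $I_k$.
- W.h.p. $I_k\subseteq L_k$. By (B2) and (10), a round with $\rho_s>U^2\tau_k$ has $m_s\le U^{1/2}\tau_k$ with probability at most $C\tilde q_sU^{-3/2}$.
- $|L_k|\le U^5$, by Lemma 3(b).

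We claim that w.h.p. $|I_k|\ge\bar r/50$. By (9) at $\tau_k$, the set $I_k$ has $\lambda$-mass at least $1-2U^{-1/2}$. This settles the case $\bar r=1$.

For $\bar r=r$, project onto the orthogonal complement of $w$ and all the means, which has dimension at least $r-1$. On $L_k$ we have $\rho_s\le A^{-1/2}$, so by (1) the projections of $x_s$ and $g_s$ differ by at most $1/U$. If $|I_k|<r/50$, then (9) yields a unit vector $v$ supported on $I_k$ such that $\sum_sv_sg_s$ has projection of norm at most $U^{-1/3}$.

The vectors $g_s$, $s\in L_k$, are i.i.d. by (A3). Take every support of size below $r/50$ among the first $U^5$ of them, and a $U^{-1/3}P^{-2}$-net of unit vectors on each support. This gives at most $U^{6r/50}$ vectors. Each produces a projection of norm at most $2U^{-1/3}$ with probability at most $(2U^{-1/3})^{r-1}\le U^{-r/4}$. The claim follows.

So $\bigcup_kI_k$ contains at least $5\kappa\bar r\ge5d$ rounds, all in the predictable set $\bigcup_kL_k$ of size at most $U^6$. Each satisfies
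$$|\langle x_s,\omega(z)\rangle|\le\frac{m_s+\langle a_s,z\rangle}{\rho(z)}\le\tfrac12A^{-1/2}. \tag{11}$$
Replace $\omega(z)$ by its nearest point $\omega'$ in a $1/A$-net of the unit sphere of $w^\perp$. For fixed $\omega'$, (B1) shows that each round of $\bigcup_kL_k$ has $|\langle x_s,\omega'\rangle|\le A^{-1/2}$ with probability at most $2A^{-1/2}$. The probability that some net point has $5d$ such rounds is at most
$$(3A)^d\,(2U^6A^{-1/2})^{5d}\le(3/A)^d .$$
This proves step 1.

**2. Construction of $G$.** Apply A.4 with the weights $\tilde q_s$ and $Q=U$. Let $G$ be the set of rounds after $S_0$ that satisfy (2). By step 1, $S_0$ ends while the margin is still at least $Uh$. By (7) and (10), $\theta(\omega_0,\omega(z))\le4P^4/U$.

Put $H=P^32^{M/2}h$. To prove (i), we exclude three kinds of rounds.

- If $\gamma_s\ge2^Mh$, then $m_s>H$ by Lemma 4.
- Suppose $\gamma_s<2^Mh$ and $\rho_s\le U^{1/4}h$. By the first inequality in (11), $m_s+\langle a_s,z\rangle\le H$ would imply $|\langle x_s,\omega_0\rangle|\le P^7/U$. There are at most $P^{17}U^{1/2}$ such rounds, and $\omega_0$ is known before each of them. By (B1), w.h.p. none qualifies.
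- Suppose $\gamma_s<2^Mh$, $\rho_s>U^{1/4}h$ and $\theta(\omega_s,\omega_0)>P^{-3}$. By (7), these rounds have $\tilde q$-weight at most $4P^7$. By (B2) and (10), the probability that one of them has $m_s\le H$ is at most $CP^{10}U^{1/200-1/4}$.

**3. Few blocks are heavy.** Call a block *heavy* if its weight exceeds $20P^4$. We show that each chain of blocks $\{S(2^{-j}\tau,4^jD)\}_{j}$ contains at most two heavy ones.

First suppose $s<t$, $\rho_t\ge2\rho_s$ and $\alpha_s(u_t)\le0.1$. By (6), $\theta(\omega_s,\omega_t)\le0.15$. Also
$$0<\langle u_t,e_s\rangle=\rho_s\sqrt{1-\rho_t^2}-\rho_t\sqrt{1-\rho_s^2}\,\langle\omega_s,\omega_t\rangle ,$$
so $\langle\omega_s,\omega_t\rangle<1/2$. Together these force $\langle\omega_s,\omega_t\rangle<-0.98$.

By Lemma 2, for each $t$ the earlier rounds with $\alpha_s(u_t)>0.1$ have weight at most $10P^4$. Given three heavy blocks in a chain, we could pick one round from each, latest first, so that all three pairs satisfy the hypotheses above. But no three unit vectors have all pairwise inner products below $-0.98$.

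Rounds of $G$ are not violating, so $U^{1/4}h<\rho_s\le2^MAh$. Their blocks lie in at most $2\log A$ chains, and each has $a\ge U^{1/5}$. By Lemma 5, a heavy block contributes at most $Cd\log P/\log U$ to the sum in (ii). The other blocks contribute at most $P^2\cdot80P^4U^{-1/5}\le1$ in total. Hence
$$\sum_{s\in G}\frac{q_s\gamma_s}{\rho_s}\le1+Cd\log P\,\frac{\log A}{\log U}\le C\kappa d\log P\le\frac{C\bar rM}{K}.\qquad∎$$

## Appendix D. Proofs for the Label Bounds

In the next two proofs, suppose that a first violation occurs, and take $h,z,G,\omega_0$ from Lemma 6. The *test scales* are $\tau=2^kh$ for $1\le k\le M/2$.

### Proof of Lemma 7

For each test scale $\tau$, equation (9) gives a round with $\gamma_s\ge\tau$ and $m_s+\langle a_s,z\rangle\le2\tau$. This round lies in $G$ by Lemma 6(i). Let $X_s$ be the number of powers of two in $[m_s/2,\gamma_s]$. We have shown that $\sum_GX_s\ge M/2$.

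By (B2), for $s\in G$ and $l\ge1$,
$$\Pr(X_s\ge l\mid\mathcal F_s)\le C2^{-l}q_s\gamma_s/\rho_s .$$
Hence $\mathbb E[2^{X_s/2}\mid\mathcal F_s]\le\exp(Cq_s\gamma_s/\rho_s)$. Markov's inequality for the resulting supermartingale, together with Lemma 6(ii), gives w.h.p.
$$\sum_{s\in G}X_s\le CM/K+20\log P .$$
For large $K$ this is less than $M/2$, a contradiction. ∎

### Proof of Lemma 8

**1. A scale with few nearby cuts.** Let $\Phi(\tau)=\tau\sum_{s\in G,\,\gamma_s\ge\tau}q_s/\rho_s$. The sum of $\Phi$ over the test scales is at most $2\sum_Gq_s\gamma_s/\rho_s$. So some test scale has $\Phi(\tau)\le Cr/K$. By a union bound, it suffices to rule out each fixed test scale.

The *level* $l(s)$ is the least integer $l\ge0$ with $m_s\le2^l\tau$. Consider the rounds of $G$ with $\gamma_s\ge\tau$, and let $c_0=10^{-4}$. By (A2) and (B2), w.h.p. for each $l\le3\log P$, the number of these rounds with level at most $l$ is bounded by
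$$C2^lr/K+10\ln P\le c_02^lr. \tag{12}$$

**2. A Gaussian matrix.** Let $F$ be a subspace of dimension $r-2$ that is orthogonal to $w$, $\omega_0$ and all the means. Let $\pi_F$ be the projection onto it. With independent $\zeta_s\sim N(0,1)$, define
$$\tilde g_s=\pi_F\big(g_s+(\zeta_s-\langle g_s,e_s\rangle)e_s\big).$$
The value $m_s$ depends on $g_s$ only through $\langle g_s,e_s\rangle$. So $\tilde g_s$ is standard Gaussian in $F$ given $\mathcal F_s$ and $m_s$.

For $s\in G$, both $\|\pi_Fu_s\|$ and $\|\pi_Fe_s\|$ are at most $P^{-3}$. By (1), w.h.p. $\|\pi_Fx_s-\tilde g_s\|\le1$ for all $s\in G$.

Create $\lfloor c_02^lr\rfloor$ slots for each level $l\le3\log P$. For each round counted in (12), place $\tilde g_s$ in the next free slot of its level. By (A3), the slots form the columns of a standard Gaussian matrix $\mathbf G$.

**3. A restricted eigenvalue bound.** Let $\mathcal U$ be the set of unit vectors with $\sum_j2^{l(j)}|v_j|\le12\sqrt{c_0r}$, where $l(j)$ is the level of slot $j$. We bound its width by soft thresholding, as in [4]. For $\xi\sim N(0,1)$ we have $\mathbb E(|\xi|-x)_+^2\le e^{-x^2/2}$. Therefore
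$$\mathrm w(\mathcal U)\le12\sqrt{c_0r}+\Big(c_0r\sum_{l\ge0}2^le^{-4^l/2}\Big)^{1/2}\le0.13\sqrt r .$$
Gordon's theorem with $x=\sqrt r/4$ shows that w.h.p. $\|\mathbf Gv\|\ge\sqrt r/2$ for all $v\in\mathcal U$.

**4. The contradiction.** Take $\lambda$ from (9), and let
$$I=\{s:\gamma_s\ge\tau,\ m_s+\langle a_s,z\rangle\le P^3\tau\}.$$
Then $I\subseteq G$ by Lemma 6(i), and the $\lambda$-mass outside $I$ is at most $2P^{-3}$. Let $v$ have entry $y_s\lambda_s$ in the slot of each $s\in I$, and zero elsewhere. By (9),
$$\|\mathbf Gv\|\le\tau+2/P+1\le3,\qquad \sum_j2^{l(j)}|v_j|\le\sum_s\lambda_s(1+2m_s/\tau)\le3 .$$
At least half of the $\lambda$-mass lies on rounds of $I$ with $m_s\le4\tau$. By (12), there are at most $4c_0r$ such rounds, so $\|v\|\ge1/(4\sqrt{c_0r})$.

Thus $v/\|v\|\in\mathcal U$. Step 3 then gives $\|\mathbf Gv\|\ge1/(8\sqrt{c_0})>3$, a contradiction. ∎

### Proof of Theorems 1 and 2

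Choose the constant in each theorem so that $N\ge T^6$. In Theorem 2, choose it also so that $r\ge K\log P$. By Lemma 1 and Lemma 7 or 8, with probability at least $1-\delta$, the conclusions of Lemmas 3 and 4 hold for Algorithm 1 and no live round is violating.

Every live round then has $\rho_t\le A\gamma_t$. By Lemma 3(b), there are at most $4P^{18}A^2<T$ live rounds. So the last live round $t$ has $\gamma_{t+1}<h_*$. Since $w$ has margin $\min_{s\le t}m_s$, some $s\le t$ has $m_s<h_*$. Lemma 4 gives $\gamma_t\le\gamma_s\le P^{72}h_*$.

Let $z$ be a unit vector consistent with the labels before round $t$. By (3), $\langle z,u_t\rangle\ge0$. The unit vector $z'$ along $z+u_t$ has margin at least $\gamma_t/2$, so $\rho(z')\le A\gamma_t$. Hence $\theta(z,u_t)\le2\theta(z',u_t)\le4A\gamma_t$, and
$$\angle(z,w)\le\tfrac\pi2\big(\theta(z,u_t)+\rho_t\big)\le8AP^{72}h_*\le\varepsilon.\qquad∎$$

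### Proof of Corollaries 1 and 2

For an i.i.d. pool, condition on the means. We always have $n_{\min}\ge ne^{-1/2\sigma^2}$.

If $k$ means are equally spaced on a great circle, then every hyperplane through the origin passes within $\sigma$ of at least $\sigma k/\pi-1$ of them. Each of these contributes at least $e^{-1/2}$ to the sum defining $n_{\min}$. Corollary 1 now follows from Theorem 1.

The first part of Corollary 2 is Theorem 2 with $d/r\le100$.

For the second part, the padded pool has means $(\mu_i,0)$ and target $(w,0)$. Padding does not decrease $n_{\min}$. At least half of the directions now carry only noise, and for large $C$ their number meets the hypothesis of Theorem 2. Dropping the added coordinates does not increase the angle to $w$. ∎

### Proof of Proposition 1

Put half the means at $(1/4,0,0)$ and half at $(1,1,0)/\sqrt2$, and take $w=(1,-2,0)/\sqrt5$. With probability at least $1/2$, all perturbations have norm at most $0.01$. The first cluster is then labeled positive and the second negative. With constant probability over $u_1$, the first query comes from the first cluster.

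As long as all labeled points are in the first cluster, (3) gives $\|u_t-(1,0,0)\|\le0.08$. Then $|\langle u_t,x\rangle|\le0.26$ on the first cluster and $\langle u_t,x\rangle\ge0.6$ on the second. The algorithm therefore queries the entire first cluster while misclassifying the second. ∎
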